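# One Query Suffices for Almost All Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

No algorithm that observes one of $n$ experts per day can have regret $\tilde O(\sqrt{n|I|})$ on every interval $I$ of a $T$-day horizon. Recent work on the sliding window model therefore adds a second query. We ask how many windows a one-query algorithm must get wrong, and we determine the answer up to logarithmic factors.

We give a one-query algorithm with $\mathrm{polylog}(nT)$ bits of memory for which, with high probability, the *squares* of the positive regrets on any family of disjoint intervals sum to $\tilde O(nT)$. Hence, for all $W$ and $\lambda$ at once, only $\tilde O(T/\lambda^2)$ windows of length $W$ have regret above $\lambda\sqrt{nW}$. On a $1-o(1)$ fraction of the days, every interval containing that day has near-optimal regret. We prove that the $1/\lambda^2$ tail is optimal even with unlimited memory. If $W$ is given in advance, one query and polylogarithmic memory yield regret $\tilde O(\sqrt{nW})$ on every window of length $W$.

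## 1 Introduction

In online learning with experts, an algorithm follows one of $n$ experts, or arms, on each of $T\ge n$ days. An oblivious adversary fixes the losses $\ell^t(i)\in[0,1]$ beforehand. A *one-query* algorithm sees only the loss of the arm $i_t$ that it plays. Its regret on an interval $I$ is

$$\mathrm{Reg}(I)=\sum_{t\in I}\ell^t(i_t)-\min_{i\in[n]}\sum_{t\in I}\ell^t(i),\qquad \mathrm{Reg}^+(I)=\max\{\mathrm{Reg}(I),0\}.$$

The optimal regret on the whole horizon is $\tilde\Theta(\sqrt{nT})$ [ACFS02], but the classical algorithms store a number for every arm. With full feedback, polylogarithmic memory suffices for regret $\tilde O(\sqrt{nT})$ [PR23], improving on [SWXZ22, PZ23]. With one query and polylogarithmic memory, bounds growing as $T^{2/3}$ [BGWWZ26, BCC26] were recently improved to $\tilde O(\sqrt{nT})$ in expectation [XWH+26].

**Sliding windows and the second query.** In the sliding window model, the algorithm is judged on day $t$ by its regret on the window $[t-W+1,t]$. Ideally one run would have regret $\tilde O(\sqrt{nW})$ for all $t$ and all $W$. Daniely, Gonen and Shalev-Shwartz [DGS15] proved that this is impossible with one query. Lu et al. [LZC+24] achieved it with a free second query per day. Braverman, Garg, Wang, Woodruff and Zhou [BGWWZ26] then reduced the memory of the two-query algorithm to $\mathrm{polylog}(nT)$.

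The impossibility proof finds one interval on which the algorithm rarely explores, and it places a good arm there. It says nothing about the other intervals. For someone who consults the current window on a typical day, the relevant question is a different one:

> *How many windows must a one-query algorithm get wrong, and by how much?*

### 1.1 Our Contributions

Our main result controls all intervals through a single inequality.

**Theorem 1.** *There are $\kappa=\mathrm{polylog}(nT)$ and a one-query algorithm using $\mathrm{polylog}(nT)$ bits of memory with the following guarantee. On every instance, with probability $1-1/\mathrm{poly}(nT)$, every family of pairwise disjoint intervals $I_1,I_2,\dots\subseteq[T]$ satisfies*

$$\sum_j \mathrm{Reg}^+(I_j)^2\le \kappa\, nT .$$

The family may be chosen after the run and need not cover $[T]$. Negative regret on one interval cannot offset positive regret on another.

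**Corollary 2.** *On the same event, the following hold for all $\lambda>0$ and all $W,S\in[T]$.*

1. *At most $\kappa T/\lambda^2$ windows of length $W$ have regret at least $\lambda\sqrt{nW}$.*
2. *The intervals $I$ with $\mathrm{Reg}(I)\ge\lambda\sqrt{n|I|}$ together cover at most $2\kappa T/\lambda^2$ days.*
3. *The regret against any sequence of arms with $S$ constant segments is at most $\sqrt{\kappa nST}$.*

Take $\lambda=\sqrt\kappa\log T$ in part 2. Outside a vanishing fraction of the days, one query then gives the two-query guarantee, up to logarithmic factors, for all window lengths simultaneously.

The dependence on $\lambda$ is optimal for every algorithm that does well on the whole horizon.

**Theorem 3.** *Let $c=10^{-6}$, $n\ge2$, $\lambda\ge1$ and $\lambda^2n/c\le W\le T/2$. Suppose that a one-query algorithm, with any amount of memory, has $\mathbb E[\mathrm{Reg}([T])]\le cT\sqrt{n/W}/\lambda$ on every instance. Then on some instance, the expected number of windows of length $W$ with regret at least $\lambda\sqrt{nW}$ is at least $cT/\lambda^2$.*

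For algorithms with regret $\tilde O(\sqrt{nT})$ on $[T]$, Theorem 3 applies until $\lambda\sqrt{nW}$ is within logarithmic factors of $\min\{W,\sqrt{nT}\}$. Under Theorem 1, no window has regret above $\min\{W,\sqrt{\kappa nT}\}$. The two theorems therefore match along the whole tail.

Finally, no exceptional windows are needed when only one length matters.

**Theorem 4.** *For every given $W\le T$, there is a one-query algorithm using $\mathrm{polylog}(nT)$ bits of memory that, with probability $1-1/\mathrm{poly}(nT)$, has regret $\sqrt{nW}\,\mathrm{polylog}(nT)$ on every interval of length at most $W$.*

This removes the second query from the sliding window result of [BGWWZ26, Corollary 2]. That paper infers from [DGS15] that the second query is necessary. The inference holds for an algorithm that must serve all lengths at once. It does not hold for a given $W$, because the proof in [DGS15] uses the guarantee at two different lengths. With $\Theta(n)$ words of memory, the fixed-length bound in expectation already follows from the analysis of EXP3.S [ACFS02].

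**Comparison with the best known results.** Zhang [Zha26], following Qian and Wei [QW26], obtained expected switching regret $\tilde O(\sqrt{nST})$ for all $S$ at once, using $\Omega(n)$ memory. Xing et al. [XWH+26] obtained expected static regret $\tilde O(\sqrt{nT})$ with polylogarithmic memory. Up to logarithmic factors, part 3 of Corollary 2 gives both results with one algorithm and with high probability. To our knowledge, parts 1 and 2 are new even with unlimited memory.

Obliviousness is necessary, since part 3 is impossible against adaptive adversaries [MZ21, QW26]. Our logarithmic factors are large and unoptimized: the proof gives $\kappa=O(\log^{43}(nT))$ and $O(\log^9(nT))$ bits.

## 2 Technical Overview

### 2.1 Why Natural Approaches Fall Short

**A fixed learning rate serves one length.** EXP3.S tuned for length $L$ has a regret bound of about $\sqrt{nL}+W\sqrt{n/L}$ on windows of length $W$. This is optimal only for $W\approx L$.

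**Switching regret allows cancellation.** Suppose that during the first half of the horizon, the better of two arms alternates every $w$ days. A learner that tracks it gains $\Omega(T)$ over every comparator with $o(T/w)$ switches. Against the other comparators it is allowed regret of order $T/\sqrt w$. A switching bound thus lets it waste $1/\sqrt w$ per day throughout the second half. Every window of length $W\gg w$ in that half would then have regret far above $\sqrt W$. To avoid this, gains must be spent close to where they were made.

### 2.2 The Algorithm for One Window Length

Our building block takes any reference strategy and runs for $L$ days. On every interval, it removes a $1/\mathrm{polylog}$ fraction of the reference's regret at an additive cost of $\tilde O(\sqrt{nL})$.

It tests sampled arms against the reference, playing an arm more often as that arm proves profitable. The test is a discrete relative of algorithms with very small regret to a designated strategy [EKMW08]. As in [PZ23, PR23], successful arms stay in a small pool, and the difficulty is that inserting the best arm may change the rest of the pool. We allow a candidate to be evicted only by a *younger* one, as in priority sampling over windows [BDM02]. We can then reveal the sampled arms backwards in time, which removes the dependence.

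Stacking polylogarithmically many copies gives Theorem 4. Early copies have large regret, so they receive few days. Charging exploration to a reference learner trained on a small fraction of the days is an idea of [XWH+26]. Following a learner without updating it is also central to [BGWWZ26].

### 2.3 The Algorithm for All Window Lengths

A phase starts on a dyadic interval $Q$ with a learner tuned for length $|Q|$. For each smaller length $L$, we run the building block on randomly marked subintervals, each marked with probability $1/u$, where $u=\sqrt{|Q|/L}$. This costs $\tilde O(\sqrt{n|Q|})$. The phase stops once the gains can pay for covering the rest of $Q$ with shorter phases.

Suppose the phase contains $N$ disjoint intervals with regret well above $\sqrt{nL}$. About $N/u$ of them are marked, and each yields a gain of about $\sqrt{nL}$. The total gain is $\tilde O(\sqrt{n|Q|})$, so $N=\tilde O(u^2)=\tilde O(|Q|/L)$. This count is the source of the exponent 2 in Theorem 1.

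Random probes at many scales come from nonstationary stochastic bandits [AGO19, WL21]. Paying for exploration with negative regret appears in [QW26], and Zhang [Zha26] uses the measured credit of dyadic probes to double a learning rate. That rate never decreases, whereas our phases return to long scales at dyadic boundaries. In addition, each of our probes competes with the mixture of *all coarser probes*, so it also detects regret caused by probing.

## 3 Preliminaries

**Notation.** We assume $n\ge2$, and we pad with zero losses so that $T$ is a power of two. Let $m=1+\log_2T$, and let $\Lambda=\lceil c_0\log(nT)\rceil\ge m+1$ for a large constant $c_0$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(nT\Lambda)^{O(1)}e^{-\Lambda}$. We take polynomial union bounds without comment.

A *block* is a dyadic interval $\{(b-1)2^j+1,\dots,b2^j\}$. Every interval is a disjoint union of at most $2m$ blocks.

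### 3.1 Concentration Inequalities

We use two standard bounds.

**(A) Azuma–Hoeffding.** Suppose each $X_t$, given the past, lies in an interval of length $b$. Then w.h.p., for all intervals $I$,

$$\Big|\sum_{t\in I}\big(X_t-\mathbb E[X_t\mid\text{past}]\big)\Big|\le b\sqrt{|I|\Lambda}.$$

**(B) Chernoff.** A sum of independent $[0,1]$ variables with total mean $\mu$ lies in $[\mu/2-\Lambda,\ 2\mu+\Lambda]$ w.h.p.

We may assume that all losses are in $\{0,1\}$. Indeed, by (A), independent randomized rounding changes each $\mathrm{Reg}(I)$ by at most $2\sqrt{|I|\Lambda}$, which affects neither upper bound.

### 3.2 Plans and Learners Run at a Reduced Rate

A *plan* $p$ is a sequence of distributions $p_t$ on $[n]$, with $p_t$ determined before day $t$. Write $\mathcal L^I(p)=\sum_{t\in I}\langle p_t,\ell^t\rangle$. An arm is a constant plan, and

$$\mathrm{Reg}_p(I)=\mathcal L^I(p)-\min_i\mathcal L^I(i).$$

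Each of $\mathrm{Reg},\mathrm{Reg}^+,\mathrm{Reg}_p,\mathrm{Reg}_p^+$ is subadditive when an interval is cut into pieces.

The plan of a learner gives the law of its day-$t$ action conditioned on the past. Random choices that open a block count as made before its first day. To *follow* a plan on day $t$ is to play a fresh sample from $p_t$. Following a learner does not change its state. Fresh random coins are not charged to memory.

A learner is *run at rate $x$* if it is fed the losses $\xi_t\ell^t$, where $\xi_t\sim\mathrm{Bern}(x)$ is independent of the past. A day with $\xi_t=0$ can be simulated without a query. By (A), any two plans $p,q$ satisfy, w.h.p. for all $I$,

$$\Big|\sum_{t\in I}\xi_t\langle p_t-q_t,\ell^t\rangle-x\big(\mathcal L^I(p)-\mathcal L^I(q)\big)\Big|\le\sqrt{|I|\Lambda}.\tag{1}$$

Some learners take a reference plan as input. In all our uses, the bits $\xi_t$ and the reference are functions of coins other than the learner's own. After conditioning on those coins, the learner faces a fixed loss sequence and a fixed reference. We never need the reference to be independent of the bits $\xi_t$.

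## 4 Our Building Block: Improving a Reference Plan with Low Memory

Set $M=m(m+1)$, $\gamma=1/(96m^2M\Lambda)$ and $g=C\Lambda^2\sqrt n$, where $C$ is a large absolute constant.

**Proposition 4.1.** *Let $L\le T$. Run $\mathsf{Improve}(L,q)$ at rate $x$ for at most $L$ days. It uses $O(\Lambda^3)$ bits in addition to sample access to $q$. W.h.p., on every interval $I$ of the run, its plan $p$ satisfies*

$$\mathcal L^I(p)\le\mathcal L^I(q)-\gamma\,\mathrm{Reg}_q^+(I)+g\sqrt L/x .$$

The algorithm numbers its own days from 1 and keeps one pool for each of the $m$ block lengths $B$. A *candidate* in a pool consists of an arm and an integer score. Its *rank* is $0$ if the score is $0$, and is $j$ if the score lies in $[2^{j-1},2^j)$. There are $M$ *slots* $(B,j)$, with $0\le j\le m$.

> **Algorithm 1: $\mathsf{Improve}(L,q)$.** Let $h=\lceil\sqrt{L/n}\rceil$.
>
> 1. When a block of length $B$ starts, add to pool $B$ a candidate with a uniformly random arm and score $0$. Each candidate in the pool opens a *test* in slot $(B,\text{its rank})$, with counter $w=0$.
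> 2. Each day, choose a uniformly random slot. If it has no open test, follow $q$. Otherwise, let $i$ be its arm and do exactly one of the following:
>    - (a) with probability $1/h$, follow $q$ and add $1$ to $w$;
>    - (b) with probability $w/(2h)$, follow $q$ and add the observed loss to $w$;
>    - (c) with probability $w/(2h)$, play $i$ and subtract the observed loss from $w$;
>    - (d) with the remaining probability, follow $q$.
>
>    If $w$ reaches $h$, the test is *won* and closes.
> 3. When a block of length $B$ ends, close the tests of pool $B$ and add $1$ to each winner's score. Then delete every candidate whose score is $0$ or whose rank is at most that of a younger candidate in the pool.

An open test has $0\le w<h$, so the probabilities are valid.

### 4.1 Memory analysis

After Step 3, the ranks in a pool are positive and strictly increase with age. Each slot therefore holds at most one candidate. The memory is $O(M\log(nT))=O(\Lambda^3)$ bits.

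### 4.2 Regret analysis

We first take $x=1$ and a fixed reference $q$. Let $f_t(i)=\langle q_t,\ell^t\rangle-\ell^t(i)$ be the advantage of arm $i$ on day $t$. Let $Z(I)$ be the number of tests won during $I$. The first lemma shows that wins correspond to real gains.

**Lemma 4.2.** *W.h.p., $\mathcal L^I(q)-\mathcal L^I(p)\ge hZ(I)-Mh-L/h-3\sqrt{L\Lambda}$ for all $I$.*

*Proof.* Let $X_t\in\{-1,0,1\}$ be the change made to a counter by (b) or (c) on day $t$, and let $Y_t$ be the indicator of (a). An open test with arm $i$ and counter $w$ moves probability $w/(2hM)$ from $q_t$ to $i$. It also contributes $wf_t(i)/(2hM)$ to the conditional mean of $X_t$. Hence $\mathbb E[X_t\mid\text{past}]=\langle q_t-p_t,\ell^t\rangle$. Moreover, $\mathbb E[Y_t\mid\text{past}]\le1/h$.

Counters are nonnegative. At most $M$ tests are open when $I$ begins, and all later tests start at $0$. Thus $\sum_{t\in I}(X_t+Y_t)\ge hZ(I)-Mh$. Now apply (A) to $X_t$ and to $Y_t$. ∎

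Call a block $J$ *rich for $i$* if $\sum_{t\in J}f_t(i)\ge D$, where $D=4hM\Lambda$.

**Lemma 4.3.** *A test of arm $i$, run in a fixed slot on a block rich for $i$, is won with probability at least $1-e^{-\Lambda}$.*

*Proof.* Put $\alpha=\langle q_t,\ell^t\rangle/2$ and $\beta=\ell^t(i)/2$. While the test is open, the counter rises with probability $(1+w\alpha)/(hM)$ and falls with probability $w\beta/(hM)$. The expected change of $1/(w+1)$ is therefore at most

$$\frac1{hM(w+1)}\Big(\beta-\frac{1+w\alpha}{w+2}\Big)\le\frac{\beta-\alpha}{hM(w+1)}=-\frac{f_t(i)}{2hM(w+1)},$$

where we used $\alpha\le1/2$. It follows that

$$\frac1{w+1}\exp\Big(\frac1{2hM}\sum_{s\in J,\ s\le t}f_s(i)\Big),$$

stopped at a win, is a nonnegative supermartingale starting at $1$. If the test is never won, its final value is at least $e^{2\Lambda}/h\ge e^\Lambda$. Markov's inequality finishes the proof. ∎

**Lemma 4.4.** *W.h.p., the following holds for all $I$, $i$ and $B$. If $I$ contains $s$ blocks of length $B$ that are rich for $i$, then $Z(I)\ge(s-2n\Lambda)/8$.*

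*Proof.* Let the rich blocks be $J_1,\dots,J_s$, in order. Fix all coins of Step 2: for each day, the slot, a uniform number selecting among (a)–(d), and a sample from $q_t$. The outcome of a test is now a function of its slot, block and arm. By Lemma 4.3, we may assume that $i$ would win on every $J_k$ in every slot $(B,j)$.

Only the entering arms remain random. Older candidates affect neither a candidate's slot nor its deletion. Its history therefore depends only on its own arm and the arms that enter later.

Call $k$ *safe* if a candidate entering with arm $i$ at $J_k$ would still be in the pool during $J_s$. Whether $k$ is safe depends only on the arms entering after $J_k$.

We claim that at most $4Z(I)$ indices are unsafe. If $k$ is unsafe, the hypothetical candidate wins on $J_k$ and is deleted at the end of a later block $J'$ preceding $J_s$. The cause is a younger candidate, whose history is the same as in the actual run. That candidate had strictly smaller rank during $J'$, so it has just reached some rank $j$ and has score exactly $2^{j-1}$. Charge $k$ to this promotion.

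The deleted candidate has score below $2^j$. Hence fewer than $2^j$ rich blocks lie between $J_k$ and $J'$ inclusive, and the promotion is charged by fewer than $2^j$ indices. All $2^{j-1}$ wins of the promoted candidate occurred in $I$. A candidate with $z$ wins in $I$ is thus charged at most $\sum_{j\ge1:\,2^{j-1}\le z}2^j\le4z$ times. This proves the claim.

Now reveal the entering arms from last to first. When the arm at $J_k$ is revealed, we already know whether $k$ is safe, and the arm equals $i$ with probability $1/n$. Except with probability $(1-1/n)^{n\Lambda}\le e^{-\Lambda}$, one of two cases occurs.

- Fewer than $n\Lambda$ indices $k\le s/2$ are safe. Then $\lfloor s/2\rfloor\le4Z(I)+n\Lambda-1$.
- Arm $i$ actually enters at a safe index $k\le s/2$. Then it wins on $J_k,\dots,J_s$, so $Z(I)\ge s/2$.

Both cases give the stated bound. ∎

**Proof of Proposition 4.1.** If $L<n$, the bound is trivial because $2L\le g\sqrt L$. Assume $L\ge n$, so that $\sqrt{L/n}\le h\le2\sqrt{L/n}$.

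First let $x=1$. Put $F=\mathrm{Reg}_q^+(I)$, and let $i$ be the best arm on $I$. Scan $I$ from the left, cutting off a piece whenever the advantage of $i$ on it reaches $2mD$. Each piece has advantage at most $2mD+1$, and the remainder has advantage below $2mD$. There are therefore at least $F/(3mD)-1$ pieces.

Each piece is a union of at most $2m$ blocks, so it contains a block rich for $i$. Some length accounts for at least $F/(3m^2D)-1$ of these blocks. Lemma 4.4 gives

$$hZ(I)\ge\gamma F-h(1+2n\Lambda)/8 .$$

By Lemma 4.2, for $C$ large enough,

$$\mathcal L^I(q)-\mathcal L^I(p)\ge\gamma\,\mathrm{Reg}_q^+(I)-g\sqrt L/2.\tag2$$

For general $x$, condition as in Section 3.2 and apply (2) to the losses $\xi_t\ell^t$. Then apply (1) to the pair $(p,q)$ and to each pair $(q,i)$. This gives

$$x\big(\mathcal L^I(q)-\mathcal L^I(p)\big)\ge x\gamma\,\mathrm{Reg}_q^+(I)-g\sqrt L/2-2\sqrt{L\Lambda}.$$

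Since $2\sqrt\Lambda\le g/2$, dividing by $x$ completes the proof. ∎

## 5 Achieving $\sqrt{nW}$ Regret with One Query for a Given Window Length

We now boost the building block. Set

$$K=\lceil(2/\gamma)\ln T\rceil,\qquad x_k=\tfrac\gamma2\big(1-\tfrac\gamma2\big)^{K-k}\quad(0\le k\le K),\qquad G=3Kg/\gamma .$$

Then $1-\sum_{k=1}^Kx_k=(1-\gamma/2)^K\in(0,1/T]$. Also $G=O(\Lambda^{13}\sqrt n)$ and $G/g=O(\Lambda^{11})$.

> **Algorithm 2: $\mathsf{Window}(L)$.**
>
> 1. Let $p^0$ always play arm 1. For $k\in[K]$, stage $k$ is a copy of $\mathsf{Improve}(L,p^{k-1})$, and $p^k$ is its plan.
> 2. Each day, select stage $k\in[K]$ with probability $x_k$, play its arm and give it the observed loss. With the remaining probability, play arm 1. All unselected stages receive loss $0$.

**Proposition 5.1.** *Run for at most $L\le T$ days, $\mathsf{Window}(L)$ uses $O(\Lambda^9)$ bits. W.h.p. its plan has regret at most $G\sqrt L$ on every interval of the run.*

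*Proof.* There are $K=O(\Lambda^6)$ stages. A sample from $p^k$ needs at most one sample from $p^{k-1}$, so the memory bound follows.

Stage $k$ runs at rate $x_k$. Its reference depends only on the stage selections and on the coins of earlier stages, so Proposition 4.1 applies. Fix $I$ and put $r_k=x_k\mathrm{Reg}^+_{p^k}(I)$. Then

$$r_k\le\frac{1-\gamma}{1-\gamma/2}\,r_{k-1}+g\sqrt L\le\big(1-\tfrac\gamma2\big)r_{k-1}+g\sqrt L .$$

Since $r_0\le x_0L\le1$, induction gives $r_k\le2g\sqrt L/\gamma$. The overall plan has regret at most $\sum_{k=1}^Kr_k+L/T\le G\sqrt L$. ∎

**Proof of Theorem 4.** Restart $\mathsf{Window}(W)$ every $W$ days. An interval of length at most $W$ meets at most two runs. By subadditivity and (A), its regret is at most $2G\sqrt W+\sqrt{W\Lambda}$. ∎

## 6 Bounding the Sum of Squared Interval Regrets

Set $a=4mG$. The algorithm for Theorem 1 repeats one step: **let $Q$ be the longest block in $[T]$ that begins today, and run $\mathsf{Phase}(Q)$.**

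> **Algorithm 3: $\mathsf{Phase}(Q)$.** There are $d=1+\log_2|Q|$ layers. Layer $k$ has length $L_k=|Q|/2^{k-1}$ and plan $p^k$. Put $y^k=(p^1+\dots+p^k)/k$ and $u_k=\sqrt{|Q|/L_k}$.
>
> 1. Layer 1 runs $\mathsf{Window}(|Q|)$.
> 2. Layer $k\ge2$ *marks* each block $J\subseteq Q$ with $|J|\le L_k$ independently with probability $1/u_k$, when $J$ begins. A day is *active* for the layer if it lies in a marked block. On its active days, the layer runs consecutive fresh copies of $\mathsf{Improve}(L_k,y^{k-1})$, each for $L_k$ active days. On other days, it pauses the current copy and follows $y^{k-1}$.
> 3. Each day, choose $\sigma_t\in[d]$ uniformly. Play the arm $i_t$ of layer $\sigma_t$ and give that layer the observed loss. The other layers receive loss $0$.
> 4. Add $(d\cdot\mathbf 1[\sigma_t=1]-1)\,\ell^t(i_t)$ to the *credit*, which starts at $0$. Stop when the credit is at least $3a\sqrt{|Q|}$ or $Q$ ends.

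### 6.1 Memory analysis

Only one phase is stored at a time. It holds one copy of $\mathsf{Window}$, fewer than $m$ copies of $\mathsf{Improve}$, at most $m^2$ current marks and $O(m)$ counters. The total is $O(\Lambda^9)$ bits.

### 6.2 Regret analysis

For the analysis, give every block $Q$ its own coins and run $\mathsf{Phase}(Q)$ through all of $Q$, ignoring the stopping rule. Let $P(Q)$ be the prefix after which it would have stopped. If the real algorithm starts a phase on $Q$, we call $Q$ *started*. The real run then agrees with this extended run on $P(Q)$. All estimates below hold w.h.p. for all $Q$ together.

Fix $Q$. The played arm has law $y^d_t$, and each layer runs at rate $1/d\ge1/m$. The plan $y^{k-1}$ depends only on $\sigma$ and on the coins and marks of layers $1,\dots,k-1$. Proposition 5.1 and (1) give

$$\mathrm{Reg}_{p^1}(I)\le2mG\sqrt{|Q|}\qquad\text{for all }I\subseteq Q.\tag3$$

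For $k\ge2$, define the *gain* of layer $k$ on $I$ by

$$e_k(I)=\mathcal L^I(y^{k-1})-\mathcal L^I(y^k)=\tfrac1k\big(\mathcal L^I(y^{k-1})-\mathcal L^I(p^k)\big).$$

The gains sum to $\mathcal L^I(p^1)-\mathcal L^I(y^d)$. The daily credit increment has conditional mean $\langle p^1_t-y^d_t,\ell^t\rangle$. By (A), on every prefix $I$ of $Q$,

$$\Big|\text{credit}(I)-\sum_{k\ge2}e_k(I)\Big|\le m\sqrt{|Q|\Lambda}\le G\sqrt{|Q|}.\tag4$$

Let $\nu_k(I)$ be the number of copies in layer $k$ that have an active day in $I$.

**Lemma 6.1.** *Let $J_1,\dots,J_N$ be disjoint blocks marked by layer $k$ inside an interval $I\subseteq Q$, where $N=0$ is allowed. Then*

$$e_k(I)\ge\frac\gamma m\sum_{j=1}^N\mathrm{Reg}^+_{y^{k-1}}(J_j)-mg\sqrt{L_k}\,\big(\nu_k(I)+2N\big).\tag5$$

*Moreover,*

$$\sum_{k\ge2}mg\sqrt{L_k}\,\nu_k(Q)\le G\sqrt{|Q|}.\tag6$$

*Proof.* Condition on the marks of layer $k$, which fix the days of each copy. Inactive days contribute nothing to $e_k$. Cut the active days of $I$ between copies and at both ends of every $J_j$. This gives at most $\nu_k(I)+2N$ pieces, each an interval in the run of one copy. Apply Proposition 4.1 to every piece, and keep the regret terms only for pieces inside some $J_j$. Subadditivity and division by $k\le m$ give (5).

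For (6), the sum of $|J|/L_k$ over the marked blocks has mean at most $mu_k$, and each term is at most $1$. By (B), $\nu_k(Q)\le2mu_k+\Lambda+1\le4\Lambda u_k$. The left side of (6) is thus at most $4m^2\Lambda g\sqrt{|Q|}\le G\sqrt{|Q|}$. ∎

Suppose $Q$ is started and $P(Q)\ne Q$. The *children* of $Q$ are the maximal blocks in the suffix $Q\setminus P(Q)$. Their lengths are distinct powers of two, each at most $|Q|/2$. Hence

$$\sum_{Q'\text{ child of }Q}\sqrt{|Q'|}\le3\sqrt{|Q|}.\tag7$$

Each child is the longest block beginning on its first day, and any phase that begins inside a child also ends inside it. Therefore all children are started. The next lemma shows that the credit pays for them.

**Lemma 6.2.** *If $Q$ is started, every prefix of $Q$ has regret at most $a\sqrt{|Q|}$, and every interval in $Q$ has regret at most $11a\sqrt{|Q|}$.*

*Proof.* For $I\subseteq P(Q)$, bound (A) gives

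$$\mathrm{Reg}(I)\le\mathrm{Reg}_{p^1}(I)-\sum_{k\ge2}e_k(I)+\sqrt{|Q|\Lambda}.$$

By (3), (5) and (6), this is at most $(2m+2)G\sqrt{|Q|}\le a\sqrt{|Q|}$. This proves the lemma when $P(Q)=Q$.

Otherwise the credit reached $3a\sqrt{|Q|}$. Using (4) in the same inequality gives

$$\mathrm{Reg}(P(Q))\le-2a\sqrt{|Q|}.$$

We now use induction on $|Q|$. A prefix extending past $P(Q)$ consists of $P(Q)$ and prefixes of children. By (7), its regret is at most $(-2a+3a)\sqrt{|Q|}$.

An interval meeting $P(Q)$ consists of a part of $P(Q)$ and prefixes of children, so its regret is at most $4a\sqrt{|Q|}$. Any other interval consists of an interval in one child and prefixes of later children. Its regret is at most $(11/\sqrt2+3)a\sqrt{|Q|}\le11a\sqrt{|Q|}$. ∎

The main step counts the blocks of large regret within one phase.

**Lemma 6.3.** *Let $Q$ be started, and let $H\le L<|Q|$ be powers of two. At most $43(G/g)|Q|/L$ blocks of length $H$ inside $P(Q)$ have regret above $3a\sqrt L$.*

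*Proof.* Let $k\ge2$ be the layer with $L_k=L$, and write $u=u_k$ and $P=P(Q)$. For a block $J\subseteq Q$ of length $H$, put

$$X(J)=\sum_{j\ge k}mg\sqrt{L_j}\,\max\{\nu_j(J)-1,0\}.$$

Each change of copy is counted for at most one such $J$. So (6) gives $\sum_JX(J)\le a\sqrt{|Q|}$, and at most $u$ of these blocks have $X(J)>a\sqrt L$.

Now let $J\subseteq P$. Use (A), use (5) with $N=0$, and note that $\sum_{j\ge k}\sqrt{L_j}\le4\sqrt L$. We obtain

$$\mathrm{Reg}(J)\le\mathrm{Reg}_{y^{k-1}}(J)-\sum_{j\ge k}e_j(J)+\sqrt{L\Lambda}\le\mathrm{Reg}_{y^{k-1}}(J)+X(J)+a\sqrt L .$$

Call a block $J\subseteq Q$ of length $H$ *profitable* if $\mathrm{Reg}_{y^{k-1}}(J)>a\sqrt L$. With at most $u$ exceptions, every block counted by the lemma is profitable.

Let $N'$ be the number of profitable blocks in $P$, and let $N$ of them be marked by layer $k$. In the extended run, the set of profitable blocks is independent of the marks of layer $k$. Condition on this set and apply (B) to every prefix of $Q$. The resulting bound holds in particular for the random prefix $P$:

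$$N\ge N'/(2u)-\Lambda.\tag8$$

Apply (5) on $P$, using these $N$ blocks in layer $k$ and no blocks in the other layers. Since $\gamma a/m=12Kg\ge3mg$, inequality (6) yields

$$\sum_{j\ge2}e_j(P)\ge Nmg\sqrt L-G\sqrt{|Q|}.$$

On the other hand, the stopping rule keeps the credit on $P$ at most $3a\sqrt{|Q|}+m$. By (4), the left side is at most $4a\sqrt{|Q|}$. Therefore $N\le5au/(mg)=20(G/g)u$.

By (8), $N'\le2u(N+\Lambda)\le42(G/g)u^2$. Adding the $u$ exceptions proves the lemma, because $u^2=|Q|/L$. ∎

**Proof of Theorem 1.** Fix powers of two $H,L\le T$. We claim that at most $44m(G/g)T/L$ blocks of length $H$ have regret above $11a\sqrt L$.

If $H>L$, there are fewer than $T/L$ blocks of that length. Otherwise, assign each offending block $J$ to the smallest started block $Q$ containing it. Such a block exists because $[T]$ is started. Lemma 6.2 forces $|Q|>L$. Also, $J$ meets $P(Q)$, since otherwise it would lie in a child of $Q$.

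At most one block of length $H$ meets $P(Q)$ without lying inside it. By Lemma 6.3, $Q$ is therefore assigned at most $44(G/g)|Q|/L$ blocks. The lengths of all blocks in $[T]$ sum to $mT$, which proves the claim.

There are fewer than $2T$ blocks. Those with regret at most $11a$ contribute $O(a^2T)$ to the sum of squares. Every other block has regret in $(11a\sqrt L,\ 11a\sqrt{2L}]$ for some power of two $L\le T$. Summing the claim over $H$ and $L$ gives

$$\sum_{J\text{ block}}\mathrm{Reg}^+(J)^2=O\big(m^3(G/g)\,a^2T\big).$$

Finally, cut each of the disjoint intervals $I_j$ into at most $2m$ blocks. No block is used twice. By subadditivity and Cauchy–Schwarz,

$$\sum_j\mathrm{Reg}^+(I_j)^2\le2m\sum_{J\text{ block}}\mathrm{Reg}^+(J)^2=O(\Lambda^{43}nT).\qquad∎$$

**Proof of Corollary 2.** For part 1, group the windows by their last day modulo $W$. Each of the $W$ groups is a disjoint family, so it contains at most $\kappa T/(\lambda^2W)$ offending windows.

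For part 2, take a minimal subfamily of the offending intervals with the same union, and sort it by left endpoint. The odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. Each half satisfies $\sum_I\lambda^2n|I|\le\kappa nT$.

For part 3, apply Cauchy–Schwarz to the $S$ segments. ∎

## 7 A Matching Lower Bound on the Number of Bad Windows

We extend the idea of [DGS15] by hiding a good arm in many epochs. These epochs are just rare enough that searching for them costs more than it earns.

**Proof of Theorem 3.** Set

$$\Delta=8\lambda\sqrt{n/W}\le\tfrac14,\qquad\rho=\frac{n-1}{264\,W\Delta^2}\le\tfrac14,\qquad R=\frac{cT}{\lambda}\sqrt{n/W}.$$

Form $E=\lfloor T/(2W)\rfloor\ge T/(4W)$ epochs of $2W$ days, and give any remaining days zero loss. Independently, each epoch is *special* with probability $\rho$, in which case it has a uniformly random special arm in $\{2,\dots,n\}$. Given these choices, the losses are independent Bernoulli variables. Arm 1 has mean $1/2$, the special arm has mean $1/2-\Delta$, and all other arms have mean $1/2+\Delta$.

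**Finding the special arm requires exploration.** Fix an epoch. Let $\mathbb P_0$ be the law of the interaction up to its end, given that it is not special. Let $\mathbb P_i$ be the corresponding law given that arm $i$ is special. Let $N_i$ count the plays of $i$ in the epoch, and put

$$v_i=\mathbb E_0N_i,\qquad v=\sum_{i\ge2}v_i,\qquad z=\frac1{n-1}\sum_{i\ge2}\mathbb E_iN_i .$$

The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\cdot v_i\le16\Delta^2v_i .$$

For a $[0,1]$-valued function $\phi$, the triangle inequality in $L^2$ gives $\sqrt{\mathbb E_i\phi}\le\sqrt{\mathbb E_0\phi}+\|\sqrt{\mathbb P_0}-\sqrt{\mathbb P_i}\|_2$. We also have the standard Hellinger bound $\|\sqrt{\mathbb P_0}-\sqrt{\mathbb P_i}\|_2^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. Taking $\phi=N_i/(2W)$ and squaring,

$$\mathbb E_iN_i\le(2+64W\Delta^2)v_i\le66W\Delta^2v_i .$$

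Hence $z\le v/(4\rho)$.

**Exploration does not pay for itself.** The expected regret against arm 1 in this epoch is at least

$$\Delta\big((1-\rho)v-\rho z\big)\ge\Delta v/2 .$$

These regrets sum to at most $R$, so the average of $v$ over the epochs is at most $2R/(\Delta E)\le8RW/(\Delta T)$. Since $1/\rho\le528W\Delta^2/n$, the average of $z$ is at most

$$\frac{1056\,RW^2\Delta}{nT}=8448\,cW\le W/8 .$$

**Counting the windows.** Choose an epoch uniformly and condition on its being special. By Markov's inequality, the special arm is played at most $W/2$ times with probability at least $3/4$. In that case, in every window of length $W$ inside the epoch, the gaps in mean between the played arms and the special arm sum to at least $\Delta W/2=4\lambda\sqrt{nW}$.

For a fixed window, the realized regret against the special arm differs from this sum by a martingale of variance at most $W/2$. By Chebyshev's inequality, the difference exceeds $3\lambda\sqrt{nW}$ in absolute value with probability at most $1/4$. Each window position in the chosen epoch therefore has regret at least $\lambda\sqrt{nW}$ with probability at least $1/2$.

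Each epoch contains more than $W$ windows. The expected number of offending windows is thus at least

$$EW\rho/2\ge\rho T/8\ge cT/\lambda^2 .$$

Some fixed loss sequence attains at least this expectation. ∎
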